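# NONEMPTINESS OF SUBDIFFERENTIALS OF SECOND AND HIGHER ORDER. A CHARACTERIZATION OF BANACH SPACES OF TYPE 2

Claude

*Autonomous unpublished manuscript*

UDC 517.98

We consider Sadygov's second-order subdifferentials and bidifferential, together with their analogues of order $m$. We determine the real Banach spaces in which these sets are nonempty at $x_0$ for every function that differs from a continuous polynomial of degree less than $m$ by $O(\|x-x_0\|^m)$. For $m=1$ these are all spaces, for $m=2$ exactly the spaces of type 2, and for $m\ge3$ exactly the finite-dimensional spaces. In a space without type 2, the second-order counterexample can be taken to be the square of an equivalent norm.

## INTRODUCTION

Let $X$ be a real Banach space, $f:X\to\mathbb R$, and $\Delta_xf(z)=f(z+x)-f(z)$. For $m\ge1$ put

$$f^{[m]}(x_0;x_1,\dots,x_m)=\limsup_{z\to x_0,\ \lambda_i\downarrow0}\frac{\Delta_{\lambda_1x_1}\cdots\Delta_{\lambda_mx_m}f(z)}{\lambda_1\cdots\lambda_m},$$

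$$f^{\{m\}}(x_0;x_1,\dots,x_m)=\sup_{z_1,\dots,z_m\in X}\ \limsup_{\lambda_i\downarrow0}\frac{\Delta_{\lambda_1x_1}\cdots\Delta_{\lambda_mx_m}f(x_0+\sum_i\lambda_iz_i)}{\lambda_1\cdots\lambda_m},$$

$$f^{\{m\}+}(x_0;x)=\sup_{z\in X}\limsup_{\lambda\downarrow0}\frac{\Delta^m_{\lambda x}f(x_0+\lambda z)}{\lambda^m},\qquad f^{\{m\}-}(x_0;x)=\inf_{z\in X}\liminf_{\lambda\downarrow0}\frac{\Delta^m_{\lambda x}f(x_0+\lambda z)}{\lambda^m}.$$

We identify a continuous symmetric $m$-linear form $b$ with the polynomial $P(x)=b(x,\dots,x)$ and write $\|P\|=\sup_{\|x\|\le1}|P(x)|$. Consider three sets of such forms:

$$\partial_mf(x_0)=\{b:\ b\le f^{[m]}(x_0;\cdot)\},\qquad \partial_{\{m\}}f(x_0)=\{b:\ b\le f^{\{m\}}(x_0;\cdot)\},$$

$$D_mf(x_0)=\{P:\ f^{\{m\}-}(x_0;\cdot)\le P\le f^{\{m\}+}(x_0;\cdot)\}.$$

Always $\partial_{\{m\}}f(x_0)\subset\partial_mf(x_0)$. For $m=1$ the first two sets are given by the formulas of Clarke and of Michel and Penot [12]. For $m=2$ the three sets are the second-order subdifferential, the 2-subdifferential and the bidifferential of Sadygov [17]. The derivative $f^{[2]}$ also appears in the work of Cominetti and Correa [4].

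The usual existence results for second-order subgradients assume that the second difference quotients are bounded in a whole neighbourhood of $x_0$ (see [7], [15] and [17, Section 1.1]). Several optimality conditions in [17, Section 1.3], on the other hand, use only quadratic growth at the single point $x_0$. The squared distance to an arbitrary set has this growth at every point of the set. In [17, Section 1.2] the estimates for the bidifferential are stated under the proviso that it is nonempty. This raises the question whether growth at one point already produces a subgradient.

Call $f$ **$m$-calm** at $x_0$ if there are a continuous polynomial $\varphi$ of degree less than $m$ and a number $K$ such that

$$|f(x_0+x)-\varphi(x)|\le K\|x\|^m\quad\text{for all small }x .$$

Some condition of this kind is needed, since $|t|^\alpha$ with $1<\alpha<2$ has an empty bidifferential at $0\in\mathbb R$.

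Throughout, $\gamma_i$ are independent standard Gaussian variables. The space $X$ has **type 2** if

$$\mathbb E\Big\|\sum\gamma_ix_i\Big\|^2\le T^2\sum\|x_i\|^2$$

for some $T$ and all finite families in $X$. The least such $T$ is denoted by $T(X)$. For example, $L_p[0,1]$ has type 2 exactly when $2\le p<\infty$.

**Main theorem.** *Let $X$ be a real Banach space and let $\mathcal D$ be any one of $\partial_m$, $\partial_{\{m\}}$, $D_m$. The assertion "$\mathcal Df(x_0)\neq\emptyset$ whenever $f:X\to\mathbb R$ is $m$-calm at $x_0$" holds*

1. *for $m=1$, in every $X$;*
2. *for $m=2$, if and only if $X$ has type 2;*
3. *for $m\ge3$, if and only if $X$ is finite-dimensional.*

The case $m=1$ is elementary and is included for comparison. To our knowledge the other two cases are new.

The work has three chapters. Chapter 1 contains the existence results. In 1.1 the problem is reduced to smooth functions of finitely many variables. In 1.2 we find, in a space of type 2, a second-order subgradient of norm at most $2KT(X)^2$. At a local minimum of a 2-calm function it can be chosen nonnegative.

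The closest earlier results are the theorems of Kwapień [10] and Maurey [11], and we use their idea of combining separation with Gaussian vectors. The extension of quadratic forms from subspaces of a type 2 space, a known consequence of Maurey's theorem, is a special case of Theorem 1.2.1. For quadratic forms on such spaces see also [9]. Wang [19] showed that all continuous convex functions on a separable space have points of second-order Gâteaux differentiability exactly when the space has martingale type 2. That condition is strictly stronger than type 2 [8]. Thus Theorem 1.2.1 also covers spaces in which a convex function may have no Hessian anywhere.

In Chapter 2 we construct, in every space without type 2, an equivalent norm whose square has no second-order subgradient at zero. Converses of Maurey's theorem were obtained in [13] with a weaker conclusion and in [3] under additional assumptions on the space. Our argument does not go through extension. In 2.2 and 2.3 we use Talagrand's majorizing measure theorem, and in 2.4 the multiaffine (Riesz product) extension of functions on the discrete cube. In 2.5 the two constructions are joined by Pisier's $K$-convexity theorem.

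In Chapter 3 we construct, for $m\ge3$, a counterexample of class $C^{m-1}$ on every infinite-dimensional space, including Hilbert space.

Statements and formulas are numbered within each section, so that Theorem 1.2.1 means Theorem 1 of Section 1.2. The Euclidean norm is $|\cdot|$, and $d^jf$ is the Fréchet derivative of order $j$.

# Ch. 1. Existence of subgradients

## 1.1. Reduction to smooth functions of finitely many variables

In this section an $m$-calm function is replaced by a smooth one. Neither continuity nor measurability of $f$ is assumed.

Let $\varphi$ be a continuous polynomial of degree less than $m$, let $K_1,K_2\ge0$, and suppose that

$$-K_1\|x\|^m\le f(x_0+x)-\varphi(x)\le K_2\|x\|^m\quad\text{for all small }x.\tag{1}$$

For a finite-dimensional subspace $E\subset X$, denote by $C_E$ the set of symmetric $m$-linear forms $b$ on $E$ such that

$$b(x_1,\dots,x_m)\le f^{\{m\}}(x_0;x_1,\dots,x_m),\qquad f^{\{m\}-}(x_0;x)\le b(x,\dots,x)\le f^{\{m\}+}(x_0;x)\tag{2}$$

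for all $x,x_1,\dots,x_m\in E$. This set is closed and convex.

**Lemma 1.** *If (1) holds, there is $\psi\in C^\infty(E)$, all of whose derivatives have polynomial growth, such that for all $z\in E$*

$$-K_1(\|z\|+1)^m\le\psi(z)\le K_2(\|z\|+1)^m,\qquad d^m\psi(z)\in C_E .$$

**Proof.** Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and put

$$F(x)=\lim_{k,\mathcal U}k^m\big(f(x_0+x/k)-\varphi(x/k)\big).$$

Then $-K_1\|x\|^m\le F(x)\le K_2\|x\|^m$. Differences of order $m$ annihilate $\varphi$. Hence for $t>0$, with $\lambda_k=t/k$,

$$t^{-m}\Delta_{tx_1}\cdots\Delta_{tx_m}F(z)=\lim_{k,\mathcal U}\lambda_k^{-m}\Delta_{\lambda_kx_1}\cdots\Delta_{\lambda_kx_m}f(x_0+\lambda_kz/t).\tag{3}$$

So the left side of (3), taken in place of $b(x_1,\dots,x_m)$, satisfies (2) for all $z$ and $t>0$.

The function $F$ may be nonmeasurable, so we smooth it with a finitely additive integral, a device going back to Banach [2]. Identify $E$ with $\mathbb R^n$. Since this group is abelian, there is a translation-invariant mean $\mathfrak m$ on the space of all bounded functions on it. For a bounded function $h$ with bounded support put

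$$I(h)=\mathfrak m\Big(\sum_{k\in\mathbb Z^n}h(\cdot+k)\Big).$$

The functional $I$ is linear, positive and translation invariant, and $I(1_{[0,1)^n})=1$. If $h$ is supported in a ball of radius $R$ with any centre, then $|I(h)|\le c_R\sup|h|$.

Take a nonzero smooth function $\rho\ge0$ supported in the unit ball of $E$. A finite sum of translates of $\rho$ dominates a positive multiple of $1_{[0,1)^n}$. Hence $I(\rho)>0$, and we may assume $I(\rho)=1$. Put

$$\psi(z)=I\big(F(z+\cdot)\,\rho\big)=I\big(F\,\rho(\cdot-z)\big).$$

By Taylor's formula for $\rho$ and the bound on $I$, the second expression can be differentiated under $I$ any number of times. All the derivatives are $O((1+\|z\|)^m)$.

The first expression gives the required bounds on $\psi$. It also shows that $t^{-m}\Delta_{tx_1}\cdots\Delta_{tx_m}\psi(z)$ satisfies (2). Letting $t\downarrow0$, we get $d^m\psi(z)\in C_E$. ∎

**Lemma 2.** *Let $M_1,M_2\ge0$. Suppose that for every finite-dimensional $E$ and every $\varepsilon\in(0,1)$ there is $P\in C_E$ with*

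$$-(M_1+\varepsilon)\|x\|^m\le P(x)\le(M_2+\varepsilon)\|x\|^m,\qquad x\in E.$$

*Then $\partial_{\{m\}}f(x_0)\cap D_mf(x_0)$ contains a $P$ with $-M_1\|x\|^m\le P(x)\le M_2\|x\|^m$ on $X$.*

**Proof.** Direct the pairs $(E,\varepsilon)$ by increasing $E$ and decreasing $\varepsilon$. By polarization, the corresponding multilinear forms are uniformly bounded. Take their pointwise limit along an ultrafilter containing all tails of this directed set. It is a symmetric $m$-linear form on $X$ that satisfies (2) and the stated bounds. ∎

**Corollary 1.** *Let $f$ be $m$-calm at $x_0$. If $\dim X<\infty$ or $m=1$, then $\partial_{\{m\}}f(x_0)\cap D_mf(x_0)\ne\emptyset$.*

**Proof.** If $\dim X<\infty$, apply Lemma 1 with $E=X$.

Let $m=1$ and $K_1=K_2=K$. Suppose that $C_E$ misses the closed ball of radius $K$ in $E^*$. Then there are a unit vector $v\in E$ and $c>K$ with $b(v)\ge c$ for all $b\in C_E$. This gives $\psi(Rv)-\psi(0)\ge cR$ for all $R>0$, contrary to Lemma 1. So $C_E$ meets the ball, and Lemma 2 applies. ∎

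**Remark 1.** If $d^{m-1}f$ exists and is Lipschitz near $x_0$, the sets $C_E$ are uniformly bounded. In that case Lemmas 1 and 2 give a subgradient in every Banach space.

## 1.2. On second-order subgradients in spaces of type 2

In this section we prove the existence theorem for $m=2$ and derive a necessary condition for a minimum.

**Theorem 1.** *Let $X$ have type 2 and put $T=T(X)$. Let $\varphi$ be a continuous affine function, let $K_1,K_2\ge0$, and suppose that*

$$-K_1\|x\|^2\le f(x_0+x)-\varphi(x)\le K_2\|x\|^2\quad\text{for all small }x.$$

*Then there is $Q\in\partial_{\{2\}}f(x_0)\cap D_2f(x_0)$ such that*

$$-2K_1T^2\|x\|^2\le Q(x)\le2K_2T^2\|x\|^2,\qquad x\in X.$$

**Proof.** Fix a finite-dimensional subspace $E$ and $\varepsilon>0$, and put $M_i=2K_iT^2+\varepsilon$. Let $\mathcal B$ be the set of quadratic forms on $E$ with $-M_1\|x\|^2\le Q(x)\le M_2\|x\|^2$. By Lemma 1.1.2 it suffices to show that $\mathcal B$ meets $C_E$.

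Suppose it does not. The set $\mathcal B$ is a compact convex neighbourhood of zero. So there are a linear functional $A$ on the quadratic forms on $E$ and a number $c>1$ such that

$$A\le1\ \text{ on }\mathcal B,\qquad A\ge c\ \text{ on }C_E.$$

Let $\Sigma$ be the compact set of the functionals $Q\mapsto Q(x)/M_2$ and $Q\mapsto-Q(x)/M_1$ with $x\in E$, $\|x\|\le1$. Then $0\in\Sigma$, and $\mathcal B$ is the one-sided polar of $\Sigma$. By the bipolar theorem $A\in\operatorname{conv}\Sigma$. Thus there are finite families $v_i,u_j\in E$ with

$$A(Q)=\sum_iQ(v_i)-\sum_jQ(u_j),\qquad M_2\sum_i\|v_i\|^2+M_1\sum_j\|u_j\|^2\le1.\tag{1}$$

Take $\psi$ from Lemma 1.1.1. Let $V=\sum\gamma_iv_i$ and $U=\sum\gamma'_ju_j$, where all coefficients are independent standard Gaussian variables. For $R>0$ put

$$W_t=R\big(\sqrt t\,V+\sqrt{1-t}\,U\big).$$

Gaussian integration by parts gives, for $0<t<1$,

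$$\frac d{dt}\,\mathbb E\psi(W_t)=\frac{R^2}2\,\mathbb E\,A\big(d^2\psi(W_t)\big)\ge\frac{cR^2}2 .$$

Therefore

$$\frac{cR^2}2\le\mathbb E\psi(RV)-\mathbb E\psi(RU)\le K_2\,\mathbb E(R\|V\|+1)^2+K_1\,\mathbb E(R\|U\|+1)^2 .$$

Divide by $R^2$ and let $R\to\infty$. The type 2 inequality and (1) yield

$$c\le2T^2\Big(K_2\sum\|v_i\|^2+K_1\sum\|u_j\|^2\Big)\le1,$$

which is a contradiction. ∎

In a Hilbert space $T=1$, and the function $f(x)=K\|x\|^2$ shows that the bound is attained.

**Corollary 1.** *Let $X$ have type 2, let $x_0$ be a local minimum point of $f$, and let $f(x_0+x)-f(x_0)\le K\|x\|^2$ for small $x$. Then there is $Q\in\partial_{\{2\}}f(x_0)\cap D_2f(x_0)$ with*

$$0\le Q(x)\le2KT(X)^2\|x\|^2,\qquad x\in X.$$

*In particular, this holds with $K=1$ for $f=\operatorname{dist}(\cdot,C)^2$, where $C\subset X$ is any set and $x_0\in C$.*

**Proof.** Take $\varphi=f(x_0)$, $K_1=0$ and $K_2=K$. ∎

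Here one form $Q$ serves all directions. For functions on $\mathbb R^n$ with Lipschitz gradient, a nonnegative generalized Hessian at a minimum is provided by Jensen's lemma (see [5, Appendix]).

**Remark 1.** Theorem 1 contains the extension theorem for quadratic forms. Let $q$ be a continuous quadratic form on a closed subspace $Y\subset X$. In each coset $\xi\in X/Y$ choose a point $s(\xi)$ with $\|s(\xi)\|\le2\|\xi\|$, and put $f(x)=\frac12q\big(x-s(x+Y)\big)$. Then $f$ is 2-calm at $0$, and $\Delta_y^2f(z)=q(y)$ for $y\in Y$, $z\in X$. So every element of $D_2f(0)$ extends $q$.

# Ch. 2. Norms with an empty bidifferential

## 2.1. On homogeneous functions

In this section we compare the three subdifferentials of a homogeneous function and fix notation.

Let $f$ be continuous and positively homogeneous of degree $m$. Put

$$f^+(x)=\sup_z\Delta_x^mf(z),\qquad f^-(x)=\inf_z\Delta^m_xf(z).$$

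By homogeneity, $f^{\{m\}\pm}(0;x)=f^\pm(x)$.

**Lemma 1.** *For such $f$ we have $\partial_{\{m\}}f(0)\subset\partial_mf(0)\subset D_mf(0)$.*

**Proof.** Homogeneity gives $t^mf^-(x)\le\Delta^m_{tx}f(z)\le t^mf^+(x)$ for all $z$ and $t>0$. If $\lambda_i=k_it$ with $k_i\in\mathbb N$, then $\Delta_{\lambda_1x}\cdots\Delta_{\lambda_mx}f(z)$ is a sum of $k_1\cdots k_m$ differences of this kind. By continuity,

$$f^-(x)\le\frac{\Delta_{\lambda_1x}\cdots\Delta_{\lambda_mx}f(z)}{\lambda_1\cdots\lambda_m}\le f^+(x)$$

for all $z$ and all $\lambda_i>0$. Hence $f^{[m]}(0;x,\dots,x)\le f^+(x)$. Since $\Delta_{-y}h(z)=-\Delta_yh(z-y)$, also $f^{[m]}(0;-x,x,\dots,x)\le-f^-(x)$. These two inequalities give the second inclusion. The first holds for every function. ∎

In the rest of this chapter $m=2$, so that

$$f^-(x)=\inf_z\big(f(z+x)-2f(z)+f(z-x)\big).$$

Denote by $\mathcal K(X)$ the set of even convex functions $g$ on $X$ that are positively homogeneous of degree 2 and satisfy $0\le g(x)\le\|x\|^2$. These are the squares of the seminorms dominated by the norm. For $g\in\mathcal K(X)$ we have $g^-\ge0$. Put

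$$\mu(g)=\inf\{\|Q\|:\ Q\text{ is a continuous quadratic form on }X,\ Q\ge g^-\},$$

with $\inf\emptyset=+\infty$. We shall show that $\mu$ is unbounded on $\mathcal K(X)$ when $X$ does not have type 2.

**Remark 1.** We will use the following standard consequence of the separation theorem. Let $\|\cdot\|_0$ be a norm on $\mathbb R^n$ with dual norm $\|\cdot\|_*$. Suppose that $y_1,\dots,y_n\in X^*$ satisfy

$$\tfrac12\|a\|_*\le\Big\|\sum a_iy_i\Big\|\le\|a\|_*,\qquad a\in\mathbb R^n.$$

Then the map $\pi x=(\langle y_i,x\rangle)_i$ satisfies $\|\pi x\|_0\le\|x\|$, and every $w\in\mathbb R^n$ equals $\pi x$ for some $x$ with $\|x\|\le3\|w\|_0$.

## 2.2. On a smooth majorant of a seminorm

In this section a seminorm with small Gaussian mean and a Euclidean bound is majorized by a function with small second differences along an isotropic family of directions. The letter $C$ denotes absolute constants, which may change from line to line, and $\gamma=(\gamma_1,\dots,\gamma_n)$.

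We use three known facts.

**(A)** *Majorizing measure theorem* [18, Section 2.1]. Every nonempty bounded set $Z\subset\mathbb R^n$ has nonempty subsets $Z_l$, $l\ge0$, with at most $2^{2^l}$ elements, such that

$$\sup_{t\in Z}\sum_{l\ge0}2^{l/2}\operatorname{dist}(t,Z_l)\le C\,\mathbb E\sup_{t\in Z}\langle t,\gamma\rangle .$$

**(B)** *Concentration on the sphere* [14]. Let $\omega$ be uniformly distributed on the unit sphere of $\mathbb R^d$, $d\ge2$, and let $G$ be 1-Lipschitz. Then for $u>0$, with an absolute constant $c>0$,

$$\mathbb P\big(G(\omega)>\mathbb EG(\omega)+u\big)\le2e^{-cdu^2}.$$

**(C)** *Smoothness of $L_p$* [1]. For $2\le p<\infty$,

$$\|x+y\|_p^2-2\|x\|_p^2+\|x-y\|_p^2\le2(p-1)\|y\|_p^2 .$$

**Lemma 1.** *Let $n=2^{J+1}-1$ and $0<\delta\le1$. Let $\nu$ be a seminorm on $\mathbb R^n$ such that*

$$\mathbb E\nu(\gamma)\le\delta,\qquad\nu(h)^2\le\langle Bh,h\rangle\quad(h\in\mathbb R^n),$$

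*where $B$ is a positive semidefinite matrix with $\operatorname{tr}B\le1$. Then there are an even function $\Phi\ge\nu^2$, positively homogeneous of degree 2, and a random vector $\xi\in\mathbb R^n$ with finitely many values and $\mathbb E\,\xi\xi^{\mathsf T}=\mathrm{Id}$, such that*

$$\Phi(h+\tau\xi)-2\Phi(h)+\Phi(h-\tau\xi)\le C\sqrt\delta\,\tau^2\tag{1}$$

*for all $h\in\mathbb R^n$, all $\tau\in\mathbb R$ and all values of $\xi$.*

**Proof.** *Step 1: decomposition into blocks.* Let $\beta_1\ge\dots\ge\beta_n$ be the eigenvalues of $B$, with a corresponding orthonormal basis of eigenvectors. For $0\le k\le J$ let $H_k$ be spanned by the eigenvectors with indices $2^k\le i<2^{k+1}$, so that $\dim H_k=2^k$. Write $h_k$ for the orthogonal projection of $h$ onto $H_k$, and put

$$\rho_k(h)=2^{-k/2}|h_k|,\qquad\sigma_k=\big(2^k\beta_{2^k}+2^{-k-1}\big)^{1/2},\qquad\Lambda(h)=\Big(\sum_k\sigma_k^2\rho_k(h)^4\Big)^{1/4}.$$

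Since the $\beta_i$ decrease, $\sum_k2^k\beta_{2^k}\le2\sum_i\beta_i$. Hence $\sum\sigma_k^2\le3$, and

$$\nu(h)^2\le\sum_k\sigma_k^2\rho_k(h)^2\le\sqrt3\,\Lambda(h)^2.\tag{2}$$

Let $Z=\{t:\langle t,h\rangle\le\nu(h)\text{ for all }h\}$, so that $\nu(h)=\max_{t\in Z}\langle t,h\rangle$. For $t\in Z$ we have

$$\sum_k2^k|t_k|^2/\sigma_k^2\le1,\qquad|t|\le2\delta.\tag{3}$$

The first inequality is dual to the first inequality in (2). The second follows from $\sqrt{2/\pi}\,|t|=\mathbb E|\langle t,\gamma\rangle|\le\delta$.

*Step 2: reduction to few functionals in each block.* Choose the integer $r\ge0$ with $\delta/2<2^{-r}\le\delta$. For $r<k\le J$ put $p_k=2^{k-r}$, so that

$$2\le p_k\le\delta\,2^k.\tag{4}$$

Take the sets $Z_l$ from (A). For $r<k\le J$ choose a nonempty set $\mathcal N_k$ of at most $2^{p_k}$ unit vectors of $H_k$ such that, for every $s\in Z_{k-r}$, the projection $s_k$ is a multiple of one of them.

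Fix $t\in Z$. For $k\le r$ put $t'_k=t_k$. For $k>r$ take a point $s\in Z_{k-r}$ nearest to $t$ and a vector $e^{(k)}\in\mathcal N_k$ with $s_k\in\mathbb Re^{(k)}$, and write

$$t_k=\alpha_ke^{(k)}+t_k',\qquad t_k'\perp e^{(k)}.$$

Then $|\alpha_k|\le|t_k|$, $|t_k'|\le|t_k|$ and $|t'_k|\le|t_k-s_k|\le\operatorname{dist}(t,Z_{k-r})$.

Put $\theta_k=2^{k/2}|t'_k|$. By (3) and (A),

$$\sum_k\theta_k^2/\sigma_k^2\le1,\qquad\sum_k\theta_k\le2^{(r+1)/2}|t|+C2^{r/2}\delta\le C\sqrt\delta .$$

Two applications of the Cauchy–Schwarz inequality give

$$\sum_k\langle t_k',h\rangle\le\sum_k\theta_k\rho_k(h)\le\Big(\sum_k\theta_k\Big)^{1/2}\Big(\sum_k\theta_k\rho_k(h)^2\Big)^{1/2}\le C\delta^{1/4}\Lambda(h).$$

We estimate $\sum_{k>r}\alpha_k\langle e^{(k)},h\rangle$ by the Cauchy–Schwarz inequality and (3). Taking the maximum over $t\in Z$, we obtain

$$\nu(h)\le C\delta^{1/4}\Lambda(h)+\Big(\sum_{k>r}\sigma_k^22^{-k}\max_{e\in\mathcal N_k}\langle e,h\rangle^2\Big)^{1/2}.\tag{5}$$

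*Step 3: choice of directions.* Fix $k>r$. Put $d=2^k$ and $\ell=\delta^{-1/4}d^{-1/2}$, and let $G$ be the distance to the cube $[-\ell,\ell]^d$. Since $(s-\ell)_+\le s^2/\ell$ for $s\ge0$ and $\mathbb E\omega_1^4\le3/d^2$,

$$\mathbb EG(\omega)^2=d\,\mathbb E(|\omega_1|-\ell)_+^2\le d\,\ell^{-2}\,\mathbb E\omega_1^4\le3\sqrt\delta .$$

The coordinate vector of a fixed unit vector in a uniformly random orthonormal basis of $H_k$ is distributed as $\omega$. Apply (B) with $u=C_0\sqrt\delta$ to each $e\in\mathcal N_k$. By (4), the total exceptional probability is at most $2^{p_k+1}e^{-cC_0^2p_k}$. This is less than 1 for a suitable absolute constant $C_0$.

Hence $H_k$ has an orthonormal basis $(u_{k,j})_j$ such that for every $e\in\mathcal N_k$ there is $\tilde e\in H_k$ with

$$|e-\tilde e|\le C\delta^{1/4},\qquad|\langle\tilde e,u_{k,j}\rangle|\le\delta^{-1/4}2^{-k/2}\quad\text{for all }j.\tag{6}$$

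For $k\le r$ take any orthonormal basis $(u_{k,j})_j$ of $H_k$. Put

$$\xi=\sum_{k=0}^J\varepsilon_k\,2^{k/2}\,u_{k,j_k},$$

where the signs $\varepsilon_k$ and the indices $j_k\in\{1,\dots,2^k\}$ are independent and uniformly distributed. Then $\mathbb E\,\xi\xi^{\mathsf T}=\mathrm{Id}$. Every value of $\xi$ satisfies

$$\rho_k(\xi)=1\quad(0\le k\le J),\qquad|\langle\tilde e,\xi\rangle|\le\delta^{-1/4}\quad(e\in\mathcal N_k,\ k>r).\tag{7}$$

*Step 4: the majorant.* For $k>r$ put

$$N_k(h)=\sigma_k2^{-k/2}\Big(\sum_{e\in\mathcal N_k}|\langle\tilde e,h\rangle|^{p_k}\Big)^{1/p_k}.$$

By (6), for $e\in\mathcal N_k$,

$$\sigma_k2^{-k/2}|\langle e,h\rangle|\le N_k(h)+C\delta^{1/4}\sigma_k\rho_k(h).$$

Together with (5) and (2), this shows that $\nu^2\le\Phi$ for

$$\Phi=C_1\Big(\sqrt\delta\,\Lambda^2+\sum_{k>r}N_k^2\Big)$$

with a suitable absolute constant $C_1$.

Since $|h_k|^4=\frac13\mathbb E\langle h_k,\gamma\rangle^4$, the quantity $\Lambda(h)$ is the $L_4$-norm of a linear image of $h$. Likewise, $N_k(h)$ is the $\ell_{p_k}$-norm of a linear image of $h$. By (C), the left side of (1) is at most

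$$C_1\tau^2\Big(6\sqrt\delta\,\Lambda(\xi)^2+2\sum_{k>r}p_kN_k(\xi)^2\Big).$$

By (7), $\Lambda(\xi)^2\le\sqrt3$. By (7), (4) and the bound on the size of $\mathcal N_k$,

$$p_kN_k(\xi)^2\le4p_k\sigma_k^22^{-k}\delta^{-1/2}\le4\sqrt\delta\,\sigma_k^2 .$$

Summing over $k$ gives (1). ∎

## 2.3. The case where the dual space does not have cotype 2

In this section the preceding lemma is transferred to $X$ by Fenchel conjugation.

For a nonzero Banach space $Y$, let $c(Y)\in[1,\infty]$ be the least constant such that

$$\sum\|y_i\|^2\le c(Y)^2\,\mathbb E\Big\|\sum\gamma_iy_i\Big\|^2$$

for all finite families in $Y$. The space $Y$ has **cotype 2** if $c(Y)<\infty$. Every finite-dimensional space does.

**Lemma 1.** *If $X^*$ does not have cotype 2, then $\mu$ is unbounded on $\mathcal K(X)$.*

**Proof.** The space $X^*$ has finite-dimensional subspaces $Y$ with arbitrarily large $c=c(Y)$. Fix one of them and put $\delta=1/c$. Choose $y_1,\dots,y_n\in Y$ with

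$$\mathbb E\Big\|\sum\gamma_iy_i\Big\|^2=\delta^2,\qquad\tfrac12\le\sum\|y_i\|^2\le1 .$$

After adding zero vectors we may assume $n=2^{J+1}-1$. Put $uh=\sum h_iy_i$ and $\nu(h)=\|uh\|$. Then $\mathbb E\nu(\gamma)\le\delta$.

Let $h^1,\dots,h^q\in\mathbb R^n$ satisfy $\sum_j\langle h^j,w\rangle^2\le|w|^2$ for all $w$. The covariance of $\sum_j\gamma_jh^j$ is then at most $\mathrm{Id}$. Adding an independent centred Gaussian vector makes it standard, so Jensen's inequality gives

$$\sum_j\nu(h^j)^2\le c^2\,\mathbb E\,\nu\Big(\sum_j\gamma_jh^j\Big)^2\le c^2\,\mathbb E\nu(\gamma)^2=1 .$$

Thus the 2-summing norm of $u$ is at most 1. By the Pietsch domination theorem [6, Ch. 2], there is a probability measure $\kappa$ on the Euclidean unit ball with $\nu(h)^2\le\int\langle h,w\rangle^2\,d\kappa(w)$. The matrix $B=\int ww^{\mathsf T}d\kappa(w)$ has trace at most 1.

Lemma 2.2.1 now provides $\Phi$ and $\xi$. Denote the constant $C\sqrt\delta$ in its conclusion by $\eta$. Put

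$$g(x)=\sup_{h\in\mathbb R^n}\big(2\langle uh,x\rangle-\Phi(h)\big).$$

This function is nonnegative, even, convex and positively homogeneous of degree 2. Also $g(x)\le\sup_h\big(2\nu(h)\|x\|-\nu(h)^2\big)\le\|x\|^2$. So $g\in\mathcal K(X)$.

Use the points $h\pm\tau\xi$ in the suprema defining $g(z\pm x)$. We get

$$g(z+x)+g(z-x)\ge2\big(2\langle uh,z\rangle-\Phi(h)\big)+4\tau\langle u\xi,x\rangle-\eta\tau^2 .$$

Taking the supremum over $h$ and $\tau$ gives, for every $x\in X$ and every value of $\xi$,

$$g^-(x)\ge\frac4\eta\,\langle u\xi,x\rangle^2.\tag{1}$$

Choose $v_i\in X$ with $\|v_i\|\le\|y_i\|$ and $\langle y_i,v_i\rangle\ge\frac12\|y_i\|^2$, and put $v\xi=\sum\xi_iv_i$. Since $\mathbb E\,\xi\xi^{\mathsf T}=\mathrm{Id}$,

$$\mathbb E\langle u\xi,v\xi\rangle=\sum\langle y_i,v_i\rangle\ge\tfrac14 .$$

If $Q\ge g^-$ is a continuous quadratic form, then by (1)

$$\|Q\|\ge\sum_iQ(v_i)=\mathbb EQ(v\xi)\ge\frac4\eta\,\mathbb E\langle u\xi,v\xi\rangle^2\ge\frac1{4\eta}.$$

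Hence $\mu(g)\ge\sqrt c/(4C)$, and $c$ can be arbitrarily large. ∎

## 2.4. The case where the dual space contains the spaces $\ell_1^n$

The result of 2.3 does not cover spaces such as $c_0$ and $C[0,1]$, whose duals have cotype 2. In this section we give an explicit construction that does.

Let $n\ge1$ and $W=\ell_\infty(\{-1,1\}^n)\oplus_\infty\ell_\infty^n$. Write the elements of $W$ as $w=(\zeta,a)$. We identify $\zeta$ with its extension to $[-1,1]^n$ that is affine in each variable, so that $|\zeta(\theta)|\le\|w\|$ on this cube. Let $\chi_j(\theta)=\theta_j$, let $e_j$ be the unit vectors of $\ell_\infty^n$, and put

$$s_j=(\chi_j,\sqrt n\,e_j),\qquad j=1,\dots,n.$$

**Lemma 1.** *There is $g\in\mathcal K(W)$ with $g^-(s_j)\ge\sqrt n/60$ for all $j$. It satisfies $\mu(g)\ge\sqrt n/240$.*

**Proof.** Consider the closed set

$$S=\{(\theta,\beta)\in[-1,1]^n\times\mathbb R^n:\ (1-\theta_j^2)\beta_j=0\text{ for all }j\}$$

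and put

$$L_w(\theta,\beta)=\zeta(\theta)+\frac{\langle a,\beta\rangle-|\theta|^2-|\beta|^2}{\sqrt n},\qquad F(w)=\max_SL_w .$$

The maximum is attained because $L_w\to-\infty$ as $|\beta|\to\infty$. The function $F$ is finite and convex, and $F(0)=0$. On $S$ we have $2|\beta_j|=2|\beta_j\theta_j|\le\theta_j^2+\beta_j^2$. Therefore

$$F(w)\le\|w\|\quad\text{for }\|w\|\le2.\tag{1}$$

Fix $w$ and $j$, and let $(\theta,\beta)$ maximize $L_w$. If $|\theta_j|<1$, change $\theta_j$ by $\pm\tau$. If $|\theta_j|=1$, change $\beta_j$ by $\pm\tau$. For small $\tau$ both new points lie in $S$.

In the changed variable, $L_w$ is a quadratic polynomial with leading coefficient $-1/\sqrt n$. Moreover $L_{w+ts_j}=L_w+t(\theta_j+\beta_j)$. Using the two new points for $w+ts_j$ and $w-ts_j$ respectively, with $\tau=\sqrt n\,t/2$, we obtain for all small $t$

$$F(w+ts_j)-2F(w)+F(w-ts_j)\ge2t\tau-\frac{2\tau^2}{\sqrt n}=\frac{\sqrt n}2\,t^2.\tag{2}$$

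The even convex function $F_0(w)=\frac12(F(w)+F(-w))$ is nonnegative and also satisfies (1) and (2).

We now make this function homogeneous. Put

$$\Psi(w)=\begin{cases}\max\{0,\ F_0(w)+2\|w\|-1,\ 6\|w\|-6\},&\|w\|<2,\\[2pt] 6\|w\|-6,&\|w\|\ge2.\end{cases}$$

By (1), the two formulas agree for $5/3\le\|w\|<2$. So $\Psi$ is locally convex, hence convex. Also $0\le\Psi(w)\le6\|w\|$, and $\Psi(w)=0$ for $\|w\|\le1/3$. For $1/2<\|w\|<1$ we have $\Psi(w)=F_0(w)+2\|w\|-1$. Put

$$g(w)=\frac1{18}\int_0^\infty\Psi(w/r)\,r\,dr .$$

The integrand is at most $6\|w\|$ and vanishes for $r\ge3\|w\|$, so $g(w)\le\|w\|^2$. The function $g$ is even and convex, and a change of variable shows that it is positively homogeneous of degree 2. Thus $g\in\mathcal K(W)$.

Let $w\ne0$. By Fatou's lemma, the convexity of $\Psi$ and (2),

$$\liminf_{t\to0}\frac{g(w+ts_j)-2g(w)+g(w-ts_j)}{t^2}\ge\frac1{18}\int_{\|w\|}^{2\|w\|}\frac{\sqrt n}{2r^2}\,r\,dr=\frac{\ln2}{36}\sqrt n>\frac{\sqrt n}{60}.$$

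A continuous function on $\mathbb R$ whose upper symmetric second derivative is everywhere nonnegative is convex [21, Ch. I, §10]. Hence $t\mapsto g(w+ts_j)-\sqrt n\,t^2/120$ is convex whenever the line $w+\mathbb Rs_j$ misses the origin. By continuity it is convex for every $w$. This gives $g^-(s_j)\ge\sqrt n/60$.

Let $Q\ge g^-$ be a quadratic form. Then $Q\ge0$, so $Q(x+y)\le2Q(x)+2Q(y)$. Averaging $Q(0,\varepsilon)$ over $\varepsilon\in\{-1,1\}^n$ gives $\sum_jQ(0,e_j)\le\|Q\|$. Therefore

$$\frac{n\sqrt n}{60}\le\sum_jQ(s_j)\le2\sum_jQ(\chi_j,0)+2n\sum_jQ(0,e_j)\le4n\|Q\| .$$

This proves the bound on $\mu(g)$. ∎

**Lemma 2.** *If for every $N$ the space $X^*$ has a subspace 2-isomorphic to $\ell_1^N$, then $\mu$ is unbounded on $\mathcal K(X)$.*

**Proof.** Fix $n$ and take $W$ and $g$ as above. By Remark 2.1.1 there is an operator $\pi:X\to W$ with $\|\pi\|\le1$ such that every $w$ has a preimage of norm at most $3\|w\|$. Then $g\circ\pi\in\mathcal K(X)$ and $(g\circ\pi)^-=g^-\circ\pi$.

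Let $Q\ge g^-\circ\pi$ be a continuous quadratic form, and put $\bar Q(w)=\inf\{Q(x):\pi x=w\}$. The function $\sqrt Q$ is a Hilbertian seminorm, and so is its quotient seminorm. Thus $\bar Q$ is a quadratic form on $W$. It satisfies $\bar Q\ge g^-$ and $\|\bar Q\|\le9\|Q\|$. By Lemma 1, $\mu(g\circ\pi)\ge\sqrt n/2160$. ∎

## 2.5. A characterization of spaces of type 2

In this section the two cases are combined.

Pisier's theorem [16] states that a Banach space which, for some $N$, has no subspace 2-isomorphic to $\ell_1^N$ is $K$-convex. The dual of a $K$-convex space of cotype 2 has type 2. For this duality, and for the equivalence of the Gaussian and Rademacher definitions of type and cotype, see [6, Ch. 12 and 13].

**Theorem 1.** *Suppose that $X$ does not have type 2, and let $\varepsilon>0$. There is a norm on $X$ whose square $f$ satisfies*

$$\|x\|^2\le f(x)\le(1+\varepsilon)\|x\|^2,$$

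*and for which no continuous quadratic form majorizes $f^{\{2\}-}(0;\cdot)$. In particular,*

$$\partial_{\{2\}}f(0)=\partial_2f(0)=D_2f(0)=\emptyset .$$

**Proof.** If $X^*$ were $K$-convex and of cotype 2, then $X^{**}$, and hence $X$, would have type 2. So either Lemma 2.3.1 or Lemma 2.4.2 applies. Choose $g_k\in\mathcal K(X)$ with $\mu(g_k)\ge4^k$ and put

$$f(x)=\|x\|^2+\varepsilon\sum_{k\ge1}2^{-k}g_k(x).$$

This is the square of a norm, and it satisfies the stated bounds.

All summands are convex, so $f^-\ge\varepsilon2^{-k}g_k^-$ for every $k$. A continuous quadratic form $Q\ge f^-$ would therefore have $\|Q\|\ge\varepsilon2^k$ for all $k$, which is impossible. The last assertion follows from Lemma 2.1.1. ∎

**Corollary 1.** *Let $\mathcal D$ be any one of $\partial_2$, $\partial_{\{2\}}$, $D_2$. For a real Banach space $X$ the following are equivalent:*

1. *$X$ has type 2;*
2. *$\mathcal Df(x_0)\ne\emptyset$ whenever $f:X\to\mathbb R$ is 2-calm at $x_0$;*
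3. *$\mathcal Df(0)\ne\emptyset$ whenever $f$ is the square of an equivalent norm on $X$.*

**Proof.** Theorem 1.2.1 gives 1 ⇒ 2. The square of an equivalent norm is 2-calm at $0$, so 2 ⇒ 3. Theorem 1 gives 3 ⇒ 1. ∎

**Remark 1.** In [17, Section 1.2] the binormal cone to a set $C$ at $x_0\in C$ is defined as $\bigcup_{\lambda\ge0}\lambda D_2f(x_0)$, where $f=\operatorname{dist}(\cdot,C)^2$. In a space of type 2 this cone is nonempty for every $C$, by Corollary 1.2.1. In any other space, an arbitrarily small change of the norm makes it empty already for $C=\{0\}$.

# Ch. 3. Subdifferentials of order three and higher

## 3.1. On a function in Euclidean space

In this section we construct a function that is small together with its derivatives of order less than $m$, but has no small subgradient of order $m$. Here $m\ge3$, and $C$ denotes constants that depend only on $m$.

**Lemma 1.** *For every $\eta>0$ there are $n$ and a function $g\in C^{m-1}(\mathbb R^n)$, positively homogeneous of degree $m$, such that*

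1. *$\|d^jg(x)\|\le\eta|x|^{m-j}$ for $0\le j\le m-1$, with respect to the Euclidean norm;*
2. *every $P\in D_mg(0)$ satisfies $P(e_i)\ge1$ for at least one coordinate unit vector $e_i$.*

**Proof.** Put $p=m+\frac12$. Fix $\chi\in C^\infty(\mathbb R)$ equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $[-1,1]$. For $0<a<1$ and $n\ge2$ put $g(0)=0$ and

$$g(x)=\sum_{k=1}^nx_k^m\,\chi\Big(\frac{x_k}{a\|x\|_p}\Big),\qquad x\ne0.$$

We shall choose $a$ first and $n$ afterwards.

Since $p>m$, the norm $N(x)=\|x\|_p$ is of class $C^m$ away from the origin. By Hölder's inequality, $\sum_k|x_k|^{p-l}|s_k|^l\le N(x)^{p-l}\|s\|_p^l$. The chain rule then gives

$$|d^lN(x)(s,\dots,s)|\le CN(x)^{1-l}\|s\|_p^l,\qquad1\le l\le m.\tag{1}$$

So $g$ is of class $C^m$ away from the origin. By homogeneity, $g\in C^{m-1}(\mathbb R^n)$, and its derivatives of order less than $m$ vanish at $0$.

Let $\omega$ be either $\chi$ or $1-\chi$. By induction, for $i+l\le m$ and $r>0$,

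$$\partial_t^i\partial_r^l\Big(t^m\omega\Big(\frac t{ar}\Big)\Big)=t^{m-i}r^{-l}\,\omega_{il}\Big(\frac t{ar}\Big),$$

where the functions $\omega_{il}$ are bounded, do not depend on $a$, and vanish outside the support of $\omega$.

Put $G_k(x)=x_k^m\,\omega\big(x_k/(aN(x))\big)$. For $x\ne0$ and $r=N(x)$, the chain rule and (1) give

$$|d^jG_k(x)(s,\dots,s)|\le C\sum_{i=0}^j|x_k|^{m-i}|s_k|^i\Big(\frac{\|s\|_p}r\Big)^{j-i},\qquad0\le j\le m.\tag{2}$$

The left side vanishes unless $x_k/(ar)$ lies in the support of $\omega$.

*Assertion 1.* Take $\omega=\chi$, $j\le m-1$ and $|s|\le1$. Then $\|s\|_p\le1$ and $r\le|x|$. Only the indices in $A=\{k:|x_k|\le ar\}$ contribute to $d^jg(x)$. Since $2m-2-p\ge\frac12$,

$$\Big(\sum_{k\in A}|x_k|^{2m-2}\Big)^{1/2}\le\big((ar)^{2m-2-p}\,r^p\big)^{1/2}\le a^{1/4}r^{m-1}.$$

Hence, by the Cauchy–Schwarz inequality,

$$\sum_{k\in A}|x_k|^m\le a^{1/4}r^{m-1}|x|,\qquad\sum_{k\in A}|x_k|^{m-1}|s_k|\le a^{1/4}r^{m-1}.$$

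For $2\le i\le m-1$ we have directly

$$\sum_{k\in A}|x_k|^{m-i}|s_k|^i\le a\,r^{m-i}.$$

Summing (2) over $k\in A$ gives $\|d^jg(x)\|\le Ca^{1/4}|x|^{m-j}$. Fix $a$ with $Ca^{1/4}\le\eta$. Then assertion 1 holds for every $n$.

*Assertion 2.* Take $\omega=1-\chi$ and $j=m$. Now $\sum_kG_k(x)=\sum_kx_k^m-g(x)$. Only the indices with $|x_k|\ge ar/2$ contribute to the derivative, and there are at most $(2/a)^p$ of them. By (2), each contributes at most $C\|s\|_p^m$.

Integrating along segments that miss the origin, and then using continuity, we obtain

$$\Big|\Delta_s^mg(z)-m!\sum_ks_k^m\Big|\le Ca^{-p}\|s\|_p^m,\qquad z,s\in\mathbb R^n .$$

So if $P\in D_mg(0)$, the polynomial $R(s)=P(s)-m!\sum_ks_k^m$ satisfies $|R(s)|\le Ca^{-p}\|s\|_p^m$.

We estimate the diagonal of $R$ by the usual averaging over signs (compare [20]). Let $\check R$ be its symmetric $m$-linear form. Let $\varepsilon^1,\dots,\varepsilon^{m-1}$ be independent and uniformly distributed in $\{-1,1\}^n$, and let $\varepsilon^m$ be their coordinatewise product. The expectation of $\varepsilon^1_{i_1}\cdots\varepsilon^m_{i_m}$ is 1 if all the indices are equal and 0 otherwise. By the polarization inequality,

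$$\Big|\sum_iR(e_i)\Big|=\big|\mathbb E\,\check R(\varepsilon^1,\dots,\varepsilon^m)\big|\le\frac{m^m}{m!}\,Ca^{-p}\,n^{m/p}.$$

Since $m<p$, we can choose $n$, independently of $P$, so that the right side is at most $n$. Then $R(e_i)\ge-1$ for some $i$, and so $P(e_i)\ge m!-1\ge1$. ∎

## 3.2. On emptiness in infinite-dimensional spaces

In this section the functions of 3.1 are placed on independent finite-dimensional quotients of $X$.

We use Dvoretzky's theorem [14]: every infinite-dimensional Banach space has, for each $n$, a subspace 2-isomorphic to $\ell_2^n$. Apply it to the dual of an infinite-dimensional Banach space $Y$ and use Remark 2.1.1. This gives an operator $\pi:Y\to\ell_2^n$ and vectors $z_1,\dots,z_n\in Y$ with

$$\|\pi\|\le1,\qquad\pi z_i=e_i,\qquad\|z_i\|\le3.\tag{1}$$

**Theorem 1.** *Let $X$ be an infinite-dimensional real Banach space and let $m\ge3$. There is $f\in C^{m-1}(X)$, positively homogeneous of degree $m$, such that*

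$$\|d^jf(x)\|\le\|x\|^{m-j}\quad(0\le j\le m-1)$$

*and*

$$\partial_{\{m\}}f(0)=\partial_mf(0)=D_mf(0)=\emptyset .$$

**Proof.** We construct closed subspaces $Y_k$ of finite codimension and bounded projections $R_k$ of $X$ onto $Y_k$. Start with $Y_1=X$ and $R_1=\mathrm{Id}$.

Given $Y_k$ and $R_k$, take $n_k$ and $g_k$ from Lemma 3.1.1 with

$$\eta=k^{-1}2^{-k}\|R_k\|^{-m}.$$

Take $\pi_k':Y_k\to\ell_2^{n_k}$ and $z_{k,i}\in Y_k$ as in (1). Put

$$\pi_k=\pi_k'R_k,\qquad Y_{k+1}=\ker\pi_k',\qquad R_{k+1}x=R_kx-\sum_i(\pi_kx)_i\,z_{k,i}.$$

Then $R_{k+1}$ is a projection onto $Y_{k+1}$. It vanishes on $\ker R_k$ and on all the vectors $z_{k,i}$. Consequently

$$\pi_kz_{k,i}=e_i,\qquad\pi_lz_{k,i}=0\quad\text{for }l\ne k.\tag{2}$$

Indeed, $R_lz_{k,i}=0$ for $l>k$, and $z_{k,i}\in Y_{l+1}$ for $l<k$.

Put

$$f=\sum_{k\ge1}k\,g_k\circ\pi_k .$$

For $j\le m-1$, the derivative of order $j$ of the $k$-th term at $x$ has norm at most $2^{-k}\|x\|^{m-j}$. So the series and these derivatives converge uniformly on bounded sets. Hence $f\in C^{m-1}(X)$, and the stated bounds hold.

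Suppose that $P\in D_mf(0)$. Fix $k$ and let $x=\sum_is_iz_{k,i}$ with $s\in\mathbb R^{n_k}$. By (2),

$$\Delta_x^mf(z)=k\,\Delta_s^mg_k(\pi_kz),\qquad z\in X.$$

Therefore the polynomial $s\mapsto k^{-1}P\big(\sum_is_iz_{k,i}\big)$ belongs to $D_mg_k(0)$. By Lemma 3.1.1, $P(z_{k,i})\ge k$ for some $i$. Thus $\|P\|\ge3^{-m}k$ for every $k$, which is impossible.

So $D_mf(0)=\emptyset$, and Lemma 2.1.1 gives the rest. ∎

The function in Theorem 1 is $m$-calm at $0$, and even satisfies $\|d^{m-1}f(x)-d^{m-1}f(0)\|\le\|x\|$. Hence for $m\ge3$ the Lipschitz condition near the point in Remark 1.1.1 cannot be replaced, in any infinite-dimensional space, by a Lipschitz condition at the point.

Corollary 1.1.1, Corollary 2.5.1 and Theorem 3.2.1 together prove the Main theorem.
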